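# Two-Sided Stability of Graph Convolutional Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Convolutional Networks (GCNs) are stable on large random graphs: a small deformation of the latent model moves the distribution of the node outputs only slightly in Wasserstein distance. We prove the converse. Consider the Gaussian kernel in latent dimension $d$, and a four-layer GCN of width $O(d)$ whose only input is the degree. For almost every choice of weights, the distance between outputs is equivalent to the Wasserstein distance between latent distributions modulo rigid motions. The first distribution ranges over an open dense set, on which the constant is locally uniform, and the second is arbitrary. One untrained network of fixed size thus determines an infinite-dimensional object, with a Lipschitz inverse. For general smooth radial kernels we prove the same for small deformations. We also characterize the diffuse, non-degenerate models on which some GCN has a Lipschitz inverse, and show that on the others no GCN has even a Hölder inverse. On finite graphs, the output determines the latent positions at the optimal rate, the inverse square root of the average degree.

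## 1 Introduction

Graph Convolutional Networks (GCNs [2, 3]) compute a vector at each node of a graph by alternating local averages and pointwise non-linearities. The same weights can be run on any graph, so a basic question is how the output varies with the graph. Similar graphs should give similar outputs. Different graphs should give different outputs, in proportion to their difference.

Keriven, Bietti and Vaiter [1] gave a geometric meaning to the first requirement. In their setting, nodes have latent positions and edges are drawn from a similarity kernel. They compare two graphs through the Wasserstein distance between the distributions of their node outputs, and bound it by the size of a deformation of the latent model. They also point out that stability must be weighed against the preservation of information, and leave this second requirement open.

There are reasons to doubt that their bound can be reversed. A latent distribution is infinite-dimensional, while a GCN has finitely many channels. The network sees the distribution through a smoothing kernel, and Gaussian deconvolution is only logarithmically stable. Moreover, at logarithmic degree a network of bounded depth sees a tree around most nodes, so it cannot locate them by counting common neighbors. We show that the bound can nevertheless be reversed, generically, by a small network with random weights.

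**Outline and contributions.** Section 2 defines *faithful* GCNs, for which the stability bound holds in both directions. Section 3 contains the main result: for the Gaussian kernel, almost every GCN of a fixed architecture is faithful on an open dense set of models (Theorem 1). For general kernels, almost every such GCN is locally faithful at any model satisfying an explicit generic condition (Theorem 2). Section 4 shows that, for non-degenerate diffuse models, there is nothing between a Lipschitz inverse and the failure of every Hölder bound (Theorem 3). Section 5 treats finite graphs, where the errors vanish as soon as the average degree diverges (Theorem 4).

**Related work on stability.** Deformation stability originates with Mallat [4]. Upper bounds are known for graphs [5], random graphs [1] and manifolds [6]. In the other direction, Böker et al. [7] show that the family of all message-passing networks induces the topology of the tree distance on graphons. Lower Hölder and Lipschitz bounds are known for graphs with a bounded number of nodes [8, 9]. The closest work is that of Sverdlov, Rosen and Dym [10], on point clouds modulo permutations and rigid motions. They show that message passing on distances fails to be lower Lipschitz near flat configurations. They then build bi-Lipschitz models that read the coordinates and whose size grows with the number of points. Our networks are ordinary GCNs that see only binary edges, and neither their size nor our constants depend on the number of nodes.

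**Related work on expressivity and latent geometry.** The approximation power of GCNs on random graphs is studied in [11, 12]. For radial kernels, the graph-level universality result of [11] concerns symmetric distributions in dimension one, and uses node identifiers and noiseless edge weights. The node functions computable on one fixed model are characterized in [12]. Generic completeness is known for geometric networks that are given distances or relative positions [13]. Latent positions can be recovered by networks with random identifiers and unbounded depth [14], or by dedicated algorithms [15].

Our main statement is modeled on the embedding theorems of Takens [16] and Sauer, Yorke and Casdagli [17]. We borrow the finite witness argument from [18], trilateration orderings from [19], the use of analytic Fredholm theory to prove generic stability from inverse problems [20], and the entropy method for instability from [21].

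## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the norm of an operator. The Wasserstein-2 distance is $\mathcal W_2$, and $g_\sharp P$ is the push-forward of $P$ by $g$. Rigid motions $R$ of $\mathbb R^d$ include reflections.

**Random graphs.** Let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded connected open set with smooth boundary. Let $\mathcal Z$ be a closed ball of $\mathbb R^{d_z}$, where $d_z=0$ means that there is no signal. A *model* is a distribution $\Gamma$ on $\mathcal Y=\mathcal X\times\mathcal Z$, and $P$ denotes its marginal on $\mathcal X$. It generates a graph $G$ without loops by
$$\xi_i=(x_i,z_i)\overset{iid}{\sim}\Gamma,\qquad a_{ij}\sim\mathrm{Ber}(\alpha_nW(x_i,x_j))\quad\text{independently for }j<i\le n,$$
where $\alpha_n\in(0,1]$. The adjacency matrix $A$ and the signals $z_i$ are observed, and the positions $x_i$ are not. The case $z=f(x)$ is that of [1].

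The kernel is $W(x,y)=w(|x-y|^2)$, where $w:[0,\infty)\to[0,1]$ is $C^\infty$ and, for some $\varepsilon\in(0,\infty]$,
$$w'<0\ \text{ on }[0,\varepsilon^2),\qquad w=0\ \text{ on }[\varepsilon^2,\infty).\tag{1}$$
This covers Gaussian kernels and smooth $\varepsilon$-graph kernels. Define
$$T_\Gamma g(x)=\int W(x,x')g(\xi')\,d\Gamma(\xi'),\qquad \deg_\Gamma=T_\Gamma1,\qquad \mathcal L_\Gamma g=\deg_\Gamma^{-1/2}\,T_\Gamma\big(\deg_\Gamma^{-1/2}g\big).\tag{2}$$
We fix $c_{\min}>0$ and let $\mathcal M$ be the set of models with $\deg_\Gamma>c_{\min}$ on $\mathcal X$, with the topology of $\mathcal W_2$. For a Gaussian kernel and small $c_{\min}$, it contains every model.

**Anchors.** Say that a point is *covered* by a set if it lies at distance less than $\varepsilon$ from $d+1$ affinely independent points of that set. A sequence $a_1,\dots,a_J\in\mathcal X$ is an *anchor system* if:

- each of $a_1,\dots,a_{d+1}$ is covered by $\{a_1,\dots,a_{d+1}\}$;
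- each later point is covered by the earlier ones;
- each point of $\mathcal X$ is covered by the whole sequence.

We fix any $J$ such that the interior of $\mathcal X$ contains an anchor system of $J$ points. Every large $J$ will do (Lemma 2). A model is *anchored* if $\operatorname{supp}P$ contains such a system. If $\varepsilon>\operatorname{diam}\mathcal X$ we take $J=d+1$, and the condition only says that $P$ is not carried by a hyperplane.

**Discrete and continuous GCNs.** We use the architecture of [1] with filters of order one and activation $\tanh$. The input consists of the degree and the signal, if there is one. The continuous GCN is
$$f^{(0)}(\xi)=(\deg_\Gamma(x),z),\qquad f^{(\ell+1)}=\tanh\big(B_0^{(\ell)}f^{(\ell)}+B_1^{(\ell)}\mathcal L_\Gamma f^{(\ell)}+b^{(\ell)}\big),\qquad \Phi_\Gamma=f^{(M)}.\tag{3}$$
Layer $\ell$ has width $d_\ell$, with $d_0=1+d_z$. The discrete output $\Phi(G)\in\mathbb R^{n\times d_M}$ follows the same recursion, with the degree vector $A1_n/(n\alpha_n)$ in place of $\deg_\Gamma$ and $L=D^{-1/2}AD^{-1/2}$ in place of $\mathcal L_\Gamma$. Here $D=\operatorname{diag}(A1_n)$ and $0^{-1/2}=0$. As in [1], this input supposes that $\alpha_n$ is known.

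**Two-sided stability.** Rigid motions act by $R(x,z)=(Rx,z)$ and do not change the law of the graph. For a coupling $(\xi,\xi')$ of two models $\Gamma,\Gamma'$, set
$$\Delta(\xi,\xi')=\min_R\|\xi-R\xi'\|,\qquad \Delta_\Phi(\xi,\xi')=\|\Phi_\Gamma(\xi)-\Phi_{\Gamma'}(\xi')\|.$$
The infimum of $\Delta$ over couplings is the Procrustes–Wasserstein distance $\mathcal D(\Gamma,\Gamma')=\min_R\mathcal W_2(\Gamma,R_\sharp\Gamma')$. The infimum of $\Delta_\Phi$ is the output distance $\mathcal W_2(Q_\Gamma,Q_{\Gamma'})$ of [1], where $Q_\Gamma=(\Phi_\Gamma)_\sharp\Gamma$. Indeed, every coupling of the outputs lifts to the models by disintegration.

The following variant of the stability bounds of [1] is proved in Appendix A.

**Proposition 1.** *For every GCN there is $C$ such that $\Delta_\Phi\le C\Delta$ for all couplings of models in $\mathcal M$.*

**Definition 1.** A GCN is *faithful* at $\Gamma_0\in\mathcal M$ if there are $c>0$ and an open neighborhood $\mathcal N\subset\mathcal M$ of $\Gamma_0$ such that $\Delta_\Phi\ge c\Delta$ for every coupling of any $\Gamma\in\mathcal N$ with any $\Gamma'\in\mathcal M$. It is *locally faithful* if this holds for $\Gamma,\Gamma'\in\mathcal N$.

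For such pairs of models, taking infima gives
$$c\,\mathcal D(\Gamma,\Gamma')\le\mathcal W_2(Q_\Gamma,Q_{\Gamma'})\le C\,\mathcal D(\Gamma,\Gamma').\tag{4}$$

## 3 Two-sided stability of untrained GCNs

In this section the architecture satisfies
$$M\ge4,\qquad d_1\ge4d+1,\qquad d_3\ge J+1,\qquad d_{\ell+1}\ge2d_\ell\quad(0\le\ell<M).\tag{A}$$
For a Gaussian kernel in dimension three with no signal, the widths $13,26,52,104$ suffice. "Almost every" refers to Lebesgue measure on the weights and biases, so it covers every random initialization that has a density.

**Theorem 1 (Almost every GCN is generically faithful).** *Let $W$ be a Gaussian kernel of any bandwidth, in any dimension $d$, and assume (A). For almost every choice of weights, the GCN is faithful on an open dense subset of $\mathcal M$.*

*In particular, for each $\Gamma$ in this subset, the bounds (4) hold for all $\Gamma'\in\mathcal M$ with constants independent of $\Gamma'$, and $Q_\Gamma$ determines $\Gamma$ up to a rigid motion.*

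**Discussion.** The weights are chosen before the model, and no regularity is asked of the competitor $\Gamma'$. It is essential to keep the whole distribution $Q_\Gamma$. Reweighting $q+2$ atoms of distinct masses gives a $(q+1)$-dimensional family of non-congruent models, on which no continuous pooled output in $\mathbb R^q$ is injective.

Deconvolution is avoided because the network assigns coordinates to the nodes. When the model is deformed, the output of a node changes because the node moves, and also because the function $\Phi_\Gamma$ changes. The first effect is bounded below and the second is compact. They can therefore cancel only in finitely many directions, and we show that for almost all weights these are the rigid motions.

It remains to exclude distant models with the same output. We do so near distributions carried by a lattice, where the image of the network has an algebraic structure. Any other parametrization of this image by a network extends to an entire map, whose growth forces it to be a rigid motion. The proof is in Appendix E.

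**General kernels and prescribed models.** The local part of this argument applies to every kernel (1), under an explicit condition. We call a smooth map an *embedding* of a compact set if it is injective on the set and has an injective differential at each of its points.

**Definition 2.** A model $\Gamma\in\mathcal M$ is *resolved* if it is anchored and $T_\Gamma(g\circ f^{(0)})$ is an embedding of $\mathcal X$ for some continuous vector-valued function $g$.

Roughly speaking, the degrees and signals of the neighbors of a node tell where it is. This is generic, also among smooth densities (Appendix C).

**Proposition 2.** *Resolved models are open and dense in $\mathcal M$. Suppose that $\Gamma\in\mathcal M$ and that $P$ has a positive density $p\in C^\infty(\mathcal X)$. Then, for every $k$, the density $p$ is a $C^k$ limit of smooth densities whose models are resolved, whatever the signal.*

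**Theorem 2 (General kernels).** *Assume (1) and (A), and let $\Gamma$ be resolved.*

1. *For almost every choice of weights, the GCN is locally faithful at $\Gamma$.*
2. *If the weights are independent standard Gaussians and $d_1$ is fixed, the probability that the GCN is faithful at $\Gamma$ tends to one as $d_2\to\infty$.*

The proof is in Appendix D. Applying the first part to a countable dense set of models shows that almost every GCN is locally faithful on an open dense set.

**Examples of applications.** Let $\Phi$ be faithful at the law $\Gamma$ of $(x,f(x))$, and suppose that the law of $(x-\tau(x),f(x))$ belongs to $\mathcal M$. The second model generates the same graphs as the deformed kernel $W_\tau$ of [1]. The obvious coupling gives the exact order of the response of the network, in the notation of that paper:
$$\|\Phi_{W_\tau,P}-\Phi_{W,P}\|_{L^2(P)}\asymp\min_R\|\mathrm{Id}-\tau-R\|_{L^2(P)}.$$
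Changes of the distribution and of the signal are covered by (4).

Next, let $\mathcal C$ be a compact subset of the open set in Theorem 1. A finite cover makes (4) uniform on $\mathcal C$. Hence a function on $\mathcal C$ is Lipschitz for $\mathcal D$ *if and only if* it is a Lipschitz function of $Q_\Gamma$. By the Stone–Weierstrass theorem, every continuous function on $\mathcal C$ that is invariant under rigid motions is also a uniform limit of functions $g_2(\int g_1\,dQ_\Gamma)$, where $g_1,g_2$ are multilayer perceptrons. Only this readout has to be trained.

## 4 Which models admit a faithful GCN

We now allow any architecture and any weights. Call $\Gamma$ *asymmetric* if, for some GCN, $\Phi_\Gamma$ is injective on a Borel set of full $\Gamma$-measure. This qualitative condition involves one model only. It holds for resolved models, and fails for an anchored model that is invariant under a non-trivial rigid motion. Call $P$ *diffuse* if $P(B(x,r))\le Cr^a$ for some $a,C>0$ and all $x,r$. Bounded densities on $\mathcal X$, or on compact submanifolds of positive dimension, are diffuse.

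**Theorem 3 (Dichotomy).** *Let $\Gamma\in\mathcal M$ be anchored.*

1. *If $\Gamma$ is asymmetric, some GCN is faithful at $\Gamma$.*
2. *If $\Gamma$ is not asymmetric and $P$ is diffuse, then for every GCN there are models $\Gamma_k\to\Gamma$ with $\mathcal D(\Gamma,\Gamma_k)>0$ and*
$$\mathcal W_2(Q_\Gamma,Q_{\Gamma_k})=o\big(\mathcal D(\Gamma,\Gamma_k)^q\big)\qquad\text{for every }q>0.$$

The proof is in Appendix F. Its second part shows that a genericity condition cannot be removed from Theorems 1 and 2.

## 5 From continuous to discrete stability

Write $\|H\|_n^2=n^{-1}\sum_i|H_i|^2$ for a signal $H$ on the nodes. For two $n$-tuples $\Xi,\Xi'$ of points of $\mathcal Y$, let $\Delta(\Xi,\Xi')=\min_R\|\Xi-R\Xi'\|_n$. Permutations $\sigma$ act by relabeling the nodes.

**Theorem 4 (Finite graphs).** *Let $\Phi$ be faithful at some model, with neighborhood $\mathcal N$. Let $G,G'$ have $n$ nodes, and condition on latent variables $\Xi,\Xi'$ whose empirical distributions lie in $\mathcal N$ and $\mathcal M$ respectively. The constants below do not depend on $n,\alpha_n,\Xi,\Xi'$.*

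1. *Let $\eta_n=(\rho n\alpha_n)^{-1/2}$. With probability at least $1-\rho$, for all permutations $\sigma$,*
$$c\,\Delta(\Xi,\sigma\Xi')-C\eta_n\le\|\Phi(G)-\sigma\Phi(G')\|_n\le C\,\Delta(\Xi,\sigma\Xi')+C\eta_n.$$
2. *There is an estimator $\hat\Xi$, which uses the graph only through $\Phi(G)$ and does not depend on $\mathcal N$, such that $\mathbb E\,\Delta(\Xi,\hat\Xi)^2\le C/(n\alpha_n)$.*

*The last rate is optimal. Suppose that $d_z=0$, $n\ge2$, $n\alpha_n\ge1$, and that the positions are i.i.d. from a distribution with a density bounded below on some ball. Then every estimator based on $G$ has $\mathbb E\,\Delta(\Xi,\hat\Xi)^2\ge c/(n\alpha_n)$.*

**Discussion.** The proof is in Appendix G. For samples from fixed models in $\mathcal N$ and $\mathcal M$, the hypothesis holds with probability at least $1-Ce^{-cn}$, by Hoeffding's inequality for finitely many test functions.

Minimizing over $\sigma$ shows that the discrete metric $\mathrm{MSE}_\Sigma$ of [1] is equivalent, up to $\eta_n$, to the Procrustes matching distance between the two hidden point clouds. A linear assignment between the outputs therefore matches the clouds within a constant factor and an error $O(\eta_n)$, without access to any position.

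## 6 Conclusion and outlooks

On generic geometric models, the Wasserstein distance between the outputs of a small untrained GCN measures the distance between the models themselves. Stability to deformations thus comes with no loss of information.

Several questions remain. Our lower constants depend on the model and the weights, and are not explicit. The set in Theorem 1 is dense for $\mathcal W_2$, and we do not know whether the first part of Theorem 2 can be made global at every resolved model. The kernel is fixed and smooth throughout, which leaves out unknown kernels and hard thresholds. Finally, the estimator in Theorem 4 is defined by a non-convex minimization, and an efficient decoder would be useful.

# Supplementary material

Appendix A collects basic properties, and Appendix B proves the inequality behind all the lower bounds. Proposition 2 is proved in Appendix C. Theorems 2, 1, 3 and 4 are proved in Appendices D to G, in that order. Appendix H states the classical results (H1)–(H6) used along the way.

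## A Notations and basic properties

The constants $c,C>0$ may change from line to line. An embedding of a compact set is bi-Lipschitz on a neighborhood of that set, and so are its small $C^1$ perturbations, uniformly.

Fix a closed ball $\mathcal B\subset\mathbb R^{d+d_z}$ containing all points within $2\operatorname{diam}\mathcal Y$ of $\mathcal Y$. In (2), replace $t^{-1/2}$ by a smooth function on $\mathbb R$ that agrees with it for $t\ge c_{\min}/2$. This changes nothing near $\mathcal Y$ for models in the compact closure $\overline{\mathcal M}$. It defines the network on the whole space, for every distribution on $\mathcal B$. By induction on the layers, $\Phi_{R_\sharp\Gamma}\circ R=\Phi_\Gamma$.

The *state* of the network is
$$\Psi_\Gamma=\big(f^{(\ell)},\mathcal L_\Gamma f^{(\ell)}\big)_{0\le\ell<M},$$
and $\Delta_\Psi$ is defined like $\Delta_\Phi$. The output is a Lipschitz function of the state. A GCN is *expansive* if all the matrices $[B_0^{(\ell)},B_1^{(\ell)}]$ are injective. Under (A), almost every GCN is expansive.

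**Lemma 1.** *Fix a GCN. For distributions on $\mathcal B$,*
$$\|\Psi_\Gamma\|_{C^2(\mathcal B)}\le C,\qquad\|\Psi_\Gamma-\Psi_{\Gamma'}\|_{C^2(\mathcal B)}\le C\,\mathcal W_2(\Gamma,\Gamma').$$
*If the GCN is expansive, then $\Delta_\Psi\le C\Delta_\Phi$. The state of any GCN is part of the state of an expansive one.*

*Proof.* Differentiating under the integral gives $\|T_\Gamma g\|_{C^2}\le C\|g\|_\infty$ and
$$\|T_\Gamma g-T_{\Gamma'}g'\|_{C^2}\le C\|g-g'\|_\infty+C\|g'\|_{C^1}\mathcal W_2(\Gamma,\Gamma').$$
Products and compositions with smooth functions are Lipschitz on bounded subsets of $C^2$. The first claim follows by induction.

The function $\tanh$ is bi-Lipschitz on bounded sets. In an expansive GCN, $(f^{(\ell)},\mathcal L_\Gamma f^{(\ell)})$ is therefore a Lipschitz function of $f^{(\ell+1)}$ that does not depend on $\Gamma$. This gives the second claim.

For the third, widen the layers one after another. Add to layer $\ell+1$ the $\tanh$ of each coordinate of the widened $(f^{(\ell)},\mathcal L_\Gamma f^{(\ell)})$, and let the old neurons ignore the new ones. ∎

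*Proof of Proposition 1.* An optimal $R$ maps the mean of $x'$ to the mean of $x$, so $R\xi'\in\mathcal B$. Replace $\xi'$ by $R\xi'$, which leaves $\Delta_\Phi$ unchanged. Lemma 1 then gives $\Delta_\Phi\le C\|\xi-\xi'\|+C\,\mathcal W_2(\Gamma,\Gamma')\le C\Delta$. ∎

## B A trilateration inequality

**Lemma 2.** *The interior of $\mathcal X$ contains an anchor system, and small perturbations of anchor systems are anchor systems. Given one, there are $r_0,C>0$ such that, for $y,y_1,\dots,y_J$ in a fixed bounded set:*

1. *$|x-y|\le C\max_j|W(x,a_j)-W(y,a_j)|$ for all $x\in\mathcal X$.*
2. *If $|x_j-a_j|\le r_0$ for all $j$, there is a rigid motion $R$ with $Ry_1=x_1$ and*
$$\max_j|x_j-Ry_j|\le C\delta,\qquad\text{where }\delta=\max_{i,j}|W(x_i,x_j)-W(y_i,y_j)|.$$

*Proof.* Fix a small simplex in the interior. Consider the finite sequences of interior points that begin with it and in which each later point is covered by the earlier ones. Such sequences can be concatenated. The set $O$ of points of $\mathcal X$ covered by one of them is non-empty and relatively open. It is also closed: if $x\in\overline O$, then $O\cap B(x,\varepsilon)$ contains $d+1$ affinely independent interior points, and these can be appended to a sequence. So $O=\mathcal X$, and compactness gives an anchor system.

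Compactness also shows that the definition holds with some finite $\varepsilon_0<\varepsilon$ in place of $\varepsilon$, and still holds after a small perturbation. By (1), for points in a bounded set with $|x-p|\le\varepsilon_0$,
$$\big||x-p|^2-|y-q|^2\big|\le C|W(x,p)-W(y,q)|.\tag{5}$$
The function $p\mapsto|x-p|^2-|y-p|^2$ is affine, with gradient $2(y-x)$. So if $p_0,\dots,p_d$ form a uniformly non-degenerate simplex within $\varepsilon_0$ of $x$, then
$$|x-y|\le C\max_i\big(|W(x,p_i)-W(y,q_i)|+|p_i-q_i|\big).\tag{6}$$
Taking $q_i=p_i$ proves the first claim.

For the second, let $S,S'$ have columns $x_j-x_1$ and $y_j-y_1$, for $2\le j\le d+1$. By (5) and polarization, $\|S'^\top S'-S^\top S\|\le C\delta$. Write $S'S^{-1}=UH$ with $U$ orthogonal and $H$ positive semi-definite. Then $\|H-I\|\le\|H^2-I\|\le C\delta$. The motion $Ry=x_1+U^\top(y-y_1)$ thus aligns the first $d+1$ points within $C\delta$. The others follow from (6) by induction. ∎

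Let $X$ be a random point and $g$ a random variable on the same probability space. Set $K_Xg=\tilde{\mathbb E}[W(X,\tilde X)\tilde g]$, where the expectation is over an independent copy $(\tilde X,\tilde g)$. Then $\|K_X\|\le1$ and $K_{RX}=K_X$. Since $W$ is Lipschitz on bounded sets,
$$\|K_X-K_Y\|\le C_1\min_R\|X-RY\|.\tag{7}$$
The next lemma reverses (7) using only $J$ test functions.

**Lemma 3.** *Given an anchor system, there are $r,C_0>0$ with the following property. Let $X$ take values in $\mathcal X$, and $Y$ in the projection of $\mathcal B$ on $\mathbb R^d$. Let $\gamma_1,\dots,\gamma_J$ be random variables such that*
$$0\le\gamma_j\le\Lambda,\qquad\mathbb E\gamma_j=1,\qquad\gamma_j=0\ \text{ unless }|X-a_j|\le r.\tag{8}$$
*Then*
$$\min_R\|X-RY\|\le C_0\sqrt\Lambda\,\max_j\|(K_X-K_Y)\gamma_j\|.$$

*Proof.* The constants $C$ below do not depend on $r\le\min(r_0,1)$, which is fixed at the end. Write $\mathbb E_j$ and $\|\cdot\|_j$ for the expectation and the $L^2$ norm weighted by $\gamma_j$. Let $e_j=(K_X-K_Y)\gamma_j$ and $E=\sqrt\Lambda\max_j\|e_j\|$. Since $\Lambda\ge1$, we have $\|e_j\|\le E$ and $\|e_j\|_i\le E$. In particular,
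$$\big|\mathbb E_i\tilde{\mathbb E}_j[W(X,\tilde X)-W(Y,\tilde Y)]\big|\le E.\tag{9}$$
If $E>r^2$, the claim holds with $C_0=C/r^2$. Assume from now on that $E\le r^2$.

*Coarse alignment.* Let $x_j=\mathbb E_jX$ and $y_j=\mathbb E_jY$. By (5) with $x=p$, and (9) with $i=j$,
$$\mathbb E_j\tilde{\mathbb E}_j|Y-\tilde Y|^2\le C\,\mathbb E_j\tilde{\mathbb E}_j[w(0)-W(Y,\tilde Y)]\le Cr^2.$$
So $\|Y-y_j\|_j\le Cr$, and (9) shows that the quantity $\delta$ of Lemma 2 is at most $Cr$. Replace $Y$ by $RY$, with $R$ given by that lemma. Set
$$\tau=Y-X,\qquad s=\max_j|y_j-x_j|,\qquad t=\max_j\|\tau\|_j.$$
Then $s\le C\delta$ and $s\le t\le Cr$.

*Fine alignment.* Let $\varphi$ have bounded $C^2$ norm. Where $\gamma_j>0$,
$$\varphi(Y)-\varphi(X)=\nabla\varphi(x_j)\cdot\tau+O(r|\tau|+|\tau|^2).$$
Also $\varphi(y_j)-\varphi(x_j)=\nabla\varphi(x_j)\cdot\mathbb E_j\tau+O(s^2)$. Hence
$$\mathbb E_j[\varphi(Y)-\varphi(X)]=\varphi(y_j)-\varphi(x_j)+O(rt).\tag{10}$$
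The same expansion in two variables, applied to (9), gives $\delta\le E+Crt$. Therefore $s\le C(E+rt)$.

*Locating every point.* Let $F_j(y)=\tilde{\mathbb E}_jW(y,\tilde X)$. The function $F_j-W(\cdot,a_j)$ is $Cr$-Lipschitz. For small $r$, the first claim of Lemma 2 thus gives $|\tau|\le C\max_j|F_j(X)-F_j(Y)|$. Moreover,
$$F_j(X)-F_j(Y)=e_j+\tilde{\mathbb E}_j[W(Y,\tilde Y)-W(Y,\tilde X)],$$
and the last term is $O(s+rt)$ by (10). So, almost surely,
$$|\tau|\le C\big(\max_j|e_j|+E+rt\big).$$
Taking the norms $\|\cdot\|_i$ gives $t\le C(E+rt)$. Fix $r$ small enough that this implies $t\le CE$. Taking the unweighted norm then gives $\|\tau\|\le CE$. ∎

We call a linear combination of coordinates of $f^{(0)},\dots,f^{(M-1)}$ a *hidden feature*.

**Lemma 4.** *Let $\Gamma\in\mathcal M$ be anchored, and fix an anchor system in $\operatorname{supp}P$.*

1. *Let functions $\gamma_j(\xi)$ satisfy (8) under $\Gamma$. Suppose that hidden features $h_j$ satisfy*
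$$\big\|h_j/\sqrt{\deg_\Gamma}-\gamma_j\big\|_{L^2(\Gamma)}\le(2C_0C_1\sqrt\Lambda)^{-1}.\tag{11}$$
*Then $\Delta\le C\Delta_\Psi$ for every coupling of $\Gamma$ with a distribution $\Gamma'$ on $\mathcal B$ whose degree function is at least $c_{\min}/2$ on its support.*
2. *There are $\eta>0$ and continuous functions $\varphi_1,\dots,\varphi_J$ on $\mathcal X$ with the following property. An expansive GCN is faithful at $\Gamma$ as soon as each $\varphi_j$ is within $\eta$ of a hidden feature in $L^2(\Gamma)$.*

*Proof.* Let $X,Y$ be the positions of $\xi,\xi'$. Let $g_j=h_j/\sqrt{\deg_\Gamma}$, and define $g_j'$ from $\Gamma'$ with the same coefficients. Both $g_j$ and $T_\Gamma g_j=\sqrt{\deg_\Gamma}\,\mathcal L_\Gamma h_j$ are Lipschitz functions of the state. Hence
$$\|(K_X-K_Y)g_j(\xi)\|\le\|T_\Gamma g_j(X)-T_{\Gamma'}g'_j(Y)\|+\|g'_j(\xi')-g_j(\xi)\|\le C\Delta_\Psi.$$
With $m=\min_R\|X-RY\|$, Lemma 3, (7) and (11) give $m\le C\Delta_\Psi+m/2$. The signal $z$ is part of the state, so the first claim follows. Its constant depends only on the anchors, $\Lambda$, the network and the coefficients of the $h_j$.

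For the second claim, take continuous functions $\gamma_j(x)$ satisfying (8) with $\Lambda/2$, and set $\varphi_j=\gamma_j\sqrt{\deg_\Gamma}$. For small $\eta$, the inequality (11) is strict. By Lemma 1, both (8) and (11) persist for all models near $\Gamma$, once each $\gamma_j$ is renormalized to have mean one. The first claim applies uniformly to these models, and $\Delta_\Psi\le C\Delta_\Phi$. ∎

## C Genericity: proof of Proposition 2

*Openness.* Being anchored is an open condition, by Lemma 2 and the lower semi-continuity of supports. The function $T_\Gamma(g\circ f^{(0)})$ depends continuously on $\Gamma$ in $C^1$, and embeddings form an open set.

*Density.* Any model can be approximated by finitely supported ones whose positions $a_1,\dots,a_N$ are distinct, rational and include an anchor system. For $i\ne j$, the difference $\deg(a_i)-\deg(a_j)$ is linear in the masses, and is positive when all the mass is at $a_i$. A small change of the masses therefore makes all these degrees distinct. We call the resulting models *lattice models*.

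In a lattice model, a function of the degree can select any atom. So the map $(W(\cdot,a_j))_j$ has the form required in Definition 2, and it is an embedding by Lemma 2. Lattice models are thus dense and resolved.

*Smooth densities.* Take an anchor system in the interior, and write $u$ for the degree function. For each $j$, the function $\nabla_xW(a_j,\cdot)$ is not constant. Hence some test function $\phi$ with zero integral has $\int\nabla_xW(a_j,y)\phi(y)dy\ne0$ for all $j$. Adding a small multiple of $\phi$ to $p$, we may assume that $\nabla u(a_j)\ne0$ for all $j$. By Sard's theorem, we may then move the anchors slightly so that the $u(a_j)$ are distinct regular values of both $u|_{\mathcal X}$ and $u|_{\partial\mathcal X}$.

Choose smooth cutoffs $\chi_j$, equal to one near $u(a_j)$, with disjoint compact supports made of such regular values. Choose smooth probability densities $\phi_j$, supported so close to $a_j$ that $\chi_j(u)=1$ on $\operatorname{supp}\phi_j$ and that $(\int W(\cdot,y)\phi_j(y)dy)_j$ embeds $\mathcal X$.

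On the support of $\chi_j(u)$ there is a smooth vector field $V$, tangent to $\partial\mathcal X$, with $V\cdot\nabla u=1$. Repeated integration by parts along $V$ gives
$$\int_{\mathcal X}\psi\,\chi_j(u)\,e^{iNu}=O(N^{-q})\quad\text{for every }q,\tag{12}$$
uniformly over bounded sets of functions $\psi\in C^\infty(\mathcal X)$. Let $t=N^{-k-1}$, and define a probability density $p_N$ and functions $g_j$ by
$$p_N\propto p+t\cos(Nu)\sum_j\phi_j,\qquad g_j(s)=\frac2t\,\chi_j(s)\cos(Ns).$$
By (12), the normalizing constant is $1+O(N^{-q})$ and the new degree function is $u_N=u+O(N^{-q})$, for every $q$. Thus $p_N\to p$ in $C^k$. Using (12) again, with $2\cos^2(Nu)=1+\cos(2Nu)$, we get
$$\int W(\cdot,y)\,g_j(u_N(y))\,p_N(y)\,dy\longrightarrow\int W(\cdot,y)\phi_j(y)\,dy\quad\text{in }C^1.$$
So the model with density $p_N$ is resolved for large $N$. ∎

## D General kernels: proof of Theorem 2

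We use the following form of the finite witness argument [17, 18].

**Lemma 5.** *Let $S$ be a smooth manifold of dimension $s$, and let $F:S\times\mathbb R^q\to\mathbb R^k$ be smooth. Suppose that each $F(p,\cdot)$ is real-analytic and not identically zero. Consider the tuples $(\vartheta_1,\dots,\vartheta_m)\in\mathbb R^{mq}$ for which some $p$ satisfies $F(p,\vartheta_j)=0$ for all $j$. They lie in countably many smooth images of manifolds of dimension $mq-m+s$.*

*Proof.* At a zero of $F(p,\cdot)$ the order of vanishing is finite. So some derivative $\partial_\vartheta^\alpha F_i$ vanishes there and has a non-zero gradient in $\vartheta$. Fix a choice $(i_j,\alpha_j)$ for each $j$. The points $(p,\vartheta_1,\dots,\vartheta_m)$ where each $\partial^{\alpha_j}_\vartheta F_{i_j}(p,\vartheta_j)$ vanishes with a non-zero gradient in $\vartheta_j$ form a submanifold of codimension $m$. There are countably many choices, and it remains to project. ∎

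Let $\Theta$ be the space of all weights. Let $U\subset\Theta$ be the open set where $v=\mathcal L_\Gamma f^{(1)}$ embeds $\mathcal X$. This condition involves only the first layer. For $\theta\in U$ the state contains $(v(x),z)$, so it embeds $\mathcal Y$.

### D.1 The set $U$ is connected and has full measure

Write $v_j=v_{\vartheta_j}$, where $\vartheta_j$ collects the weights of the $j$th neuron of the first layer. The function $v_\vartheta(x)$ is jointly smooth, and both it and its gradient in $x$ are analytic in $\vartheta$. Near $\mathcal X$,
$$\mathcal L_\Gamma\sqrt{\deg_\Gamma}=\sqrt{\deg_\Gamma},\qquad\mathcal L_\Gamma\big(g\sqrt{\deg_\Gamma}\big)=T_\Gamma g/\sqrt{\deg_\Gamma}.$$
Since $\Gamma$ is resolved, applying $\mathcal L_\Gamma$ to finitely many continuous functions of $f^{(0)}$ therefore gives an embedding. By (H1), finitely many $v_\vartheta$ give an injective immersion of an open neighborhood $O$ of $\mathcal X$.

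Apply Lemma 5 to $v_\vartheta(x)-v_\vartheta(x')$ on pairs of distinct points of $O$, and to $\nabla v_\vartheta(x)\cdot e$ on $O\times\mathbb S^{d-1}$. It shows that $\Theta\setminus U$ has Hausdorff codimension at least $d_1-2d\ge2$. So $U$ has full measure, and it is connected by (H2).

### D.2 Linearization

For a vector field $\tau\in L^2(\Gamma;\mathbb R^{d+d_z})$, define $\dot\Psi[\tau]$ by differentiating (2) and (3). We use the product and chain rules, the conventions $\dot1=0$ and $\dot z=0$, and the rule
$$(T_\Gamma g)^{\boldsymbol\cdot}(x)=T_\Gamma\dot g(x)+\int\nabla_{\xi'}[W(x,x')g(\xi')]\cdot\tau(\xi')\,d\Gamma(\xi').$$
The map $\tau\mapsto\dot\Psi[\tau]$ is bounded into $C^1(\mathcal B)$, hence compact into $L^2(\Gamma)$.

**Lemma 6.** *Let $\xi_k$ and $\xi_k'=\xi_k+s_k\tau_k$ take values in $\mathcal B$, with laws $\Gamma_k\to\Gamma$ and $\Gamma_k'$. Suppose that $0<s_k\to0$, that $\|\tau_k\|\le1$, and that $\mathbb E[\varphi(\xi_k)\cdot\tau_k]\to\int\varphi\cdot\tau\,d\Gamma$ for every continuous $\varphi$. Then $(\Psi_{\Gamma'_k}-\Psi_{\Gamma_k})/s_k\to\dot\Psi[\tau]$ uniformly, and*
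$$\frac{\Psi_{\Gamma_k'}(\xi'_k)-\Psi_{\Gamma_k}(\xi_k)}{s_k}=D\Psi_\Gamma(\xi_k)\tau_k+\dot\Psi[\tau](\xi_k)+o(1)\quad\text{in }L^1.\tag{13}$$
*If the $\tau_k$ are uniformly bounded, the error also tends to zero in $L^2$.*

*Proof.* We prove the first claim by induction over the operations of the network. Smooth pointwise operations preserve it. If it holds for an intermediate function with versions $g_k,g'_k$, write
$$(T_{\Gamma'_k}g_k'-T_{\Gamma_k}g_k)(x)=T_{\Gamma_k'}(g_k'-g_k)(x)+\mathbb E\big[W(x,x_k')g_k(\xi_k')-W(x,x_k)g_k(\xi_k)\big].$$
By Lemma 1, $g_k\to g$ in $C^2$. The last term therefore equals $s_k\mathbb E[\nabla(W(x,\cdot)g)(\xi_k)\cdot\tau_k]+o(s_k)$. After division by $s_k$, the two terms converge to the two terms of the rule above, uniformly in $x$ by equicontinuity.

To obtain (13), expand $\Psi_{\Gamma'_k}(\xi_k')-\Psi_{\Gamma'_k}(\xi_k)$, with remainder $O(s_k^2|\tau_k|^2)$. ∎

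Let $\mathcal H$ be the orthogonal complement in $L^2(\Gamma;\mathbb R^{d+d_z})$ of the *rigid fields* $(\Omega x+b,0)$, with $\Omega$ skew-symmetric. Define on $\mathcal H$ the operator
$$\mathcal A_\theta\tau=D\Psi_\Gamma\,\tau+\dot\Psi[\tau],$$
with values in $L^2(\Gamma)$. For $\theta\in U$ the first term is bounded below. Thus $\mathcal A_\theta^*\mathcal A_\theta$ is an invertible operator plus a compact one.

This operator is analytic in $\theta$. Indeed, $\tanh$ and its derivative act analytically on real functions in the Banach algebra $C^2(\mathcal B)$, and the other operations that involve $\theta$ are continuous and multilinear. By (H3), if $\mathcal A_\theta$ is injective for one $\theta\in U$, it is injective for almost all of them.

### D.3 One choice of weights with injective linearization

Take a first layer for which $v$ is an embedding, and $\beta>\sup_{\mathcal X}|v|$. Let the second layer contain the $2d_1$ neurons $\tanh(\beta\pm v_i)$. For each anchor $a_j\in\operatorname{supp}P$, set
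$$q_j=\sum_{i=1}^{d_1}\sum_\pm\frac{\tanh(\beta\pm v_i)}{\tanh'(\beta\pm v_i(a_j))}.$$
This is a strictly concave function of $v\in(-\beta,\beta)^{d_1}$, with a critical point at $v(a_j)$. So $a_j$ is the only maximizer of $q_j$ on $\mathcal X$. Choose $t_j<q_j(a_j)$ such that $\{q_j>t_j\}\cap\mathcal X\subset B(a_j,r)$ and $P(q_j=t_j)=0$. After normalization, the functions
$$\gamma_j\propto\mathbf 1\{q_j>t_j\}/\sqrt{\deg_\Gamma}$$
satisfy (8).

Let the third layer contain a non-zero constant neuron and the $J$ neurons $\tanh(\lambda(q_j-t_j))$. As $\lambda\to\infty$, we have $1+\tanh(\lambda(q_j-t_j))\to2\cdot\mathbf 1\{q_j>t_j\}$ in $L^2(P)$. So (11) holds for large $\lambda$, and Lemma 4 gives $\Delta\le C\Delta_\Psi$.

Apply this to $\xi'=\xi+s\tau(\xi)$, where $\tau\in\mathcal H$ is bounded with $\|\tau\|=1$, and let $s\to0$. By Lemma 6, $\Delta_\Psi/s\to\|\mathcal A_\theta\tau\|$. Let $R_s$ minimize $\|R\xi-\xi'\|$. Then $\|R_s\xi-\xi\|\le2s$. Since $\operatorname{supp}P$ affinely spans $\mathbb R^d$, this implies $R_s=\mathrm{Id}+sV_s+O(s^2)$ for some rigid field $V_s$. Hence
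$$\Delta=s\|V_s-\tau\|+O(s^2)\ge s-O(s^2),$$
and $\|\mathcal A_\theta\tau\|\ge1/C$. Bounded fields are dense in $\mathcal H$, so $\mathcal A_\theta$ is injective.

### D.4 End of the proof

For almost every $\theta$, we now know that $\theta\in U$, that $\mathcal A_\theta$ is injective, and that the GCN is expansive. Suppose that such a GCN is not locally faithful. Then there are models $\Gamma_k,\Gamma'_k\to\Gamma$ and couplings with $s_k=\Delta(\xi_k,\xi_k')>0$ and $\Delta_\Psi(\xi_k,\xi'_k)=o(s_k)$.

For large $k$, the maps $\Psi_{\Gamma_k}$ are uniformly bi-Lipschitz on a fixed neighborhood of $\mathcal Y$. Therefore
$$\|\xi_k-\xi_k'\|\le C\Delta_\Psi(\xi_k,\xi'_k)+C\|\Psi_{\Gamma_k}-\Psi_{\Gamma_k'}\|_\infty.\tag{14}$$
The right side tends to zero. So the optimal rigid motions $R_k$ tend to the identity, because any limit fixes $\operatorname{supp}P$ pointwise. Replace $\xi_k'$ by $R_k\xi'_k$. It stays in that neighborhood, so (14) still holds, and its left side is now $s_k$.

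Let $\tau_k=(\xi'_k-\xi_k)/s_k$. Along a subsequence, $\mathbb E[\varphi(\xi_k)\cdot\tau_k]$ converges for every continuous $\varphi$. The limit is at most $\|\varphi\|_{L^2(\Gamma)}$ in absolute value, so it is represented by some $\tau\in L^2(\Gamma)$. Optimality of the alignment gives $\mathbb E[V(\xi_k)\cdot\tau_k]=0$ for every rigid field $V$. Hence $\tau\in\mathcal H$.

The left side of (13) tends to zero. Testing it against continuous functions of $\xi_k$ gives $\mathcal A_\theta\tau=0$, so $\tau=0$. Lemma 6 now yields $\|\Psi_{\Gamma_k}-\Psi_{\Gamma'_k}\|_\infty=o(s_k)$, and (14) reads $s_k=o(s_k)$. This contradiction proves the first part.

For the second part, condition on a first layer for which $v$ is an embedding. The functions $\varphi_j$ of Lemma 4 are continuous functions of $v$. By (H1), they are within $\eta/2$ of the span of finitely many possible second-layer neurons. They remain within $\eta$ when the weights of these neurons vary in small open sets. As $d_2\to\infty$, each of these sets contains the weights of some neuron with probability tending to one. Lemma 4 and dominated convergence conclude the proof. ∎

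## E The Gaussian kernel: proof of Theorem 1

Rescale so that $W(x,y)=e^{-|x-y|^2/2}$. The set of models where a GCN is faithful is open by definition. The lattice models of Appendix C contain a countable dense family. It is therefore enough to fix one lattice model
$$\Gamma_0=\sum_{i=1}^Np_i\delta_{\xi_i},\qquad\xi_i=(a_i,z_i),$$
and to show that almost every GCN is faithful at models arbitrarily close to it.

### E.1 An algebraic inverse

For $\Gamma\in\overline{\mathcal M}$, define the analytic map
$$F_\Gamma=(T_\Gamma g_j)_{0\le j\le d_1}:\mathbb R^d\to\mathbb R^{d_1+1},\qquad g_0=1,\quad g_j=f_j^{(1)}/\sqrt{\deg_\Gamma}.$$
On $\mathcal X$ it equals $(\deg_\Gamma,\sqrt{\deg_\Gamma}\,\mathcal L_\Gamma f^{(1)})$, which is a continuous function of the state. Write $F=F_{\Gamma_0}$. By Section D.1, $F$ embeds $\mathcal X$ for almost all weights.

The rational vectors $a_i-a_1$ generate a lattice of rank $d$. Let $\omega_1,\dots,\omega_d$ be a basis of it, and let $n_i\in\mathbb Z^d$ be the coordinates of $a_i-a_1$. With $\zeta(x)=(e^{\omega_k\cdot x})_{k\le d}$,
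$$F_j(x)=e^{-|x|^2/2+a_1\cdot x}E_j(\zeta(x)),\qquad E_j(\zeta)=\sum_{i=1}^Np_i\,g_j(\xi_i)\,e^{-|a_i|^2/2}\,\zeta^{n_i}.\tag{15}$$

**Lemma 7.** *For almost all weights, the map $(E_j/E_0)_{1\le j\le d_1}$ is injective on $\{\zeta\in(\mathbb C^*)^d:E_0(\zeta)\ne0\}$. Consequently $F$ is injective on $\mathbb R^d$, and each $\zeta_k$ is a rational function of the ratios $E_j/E_0$.*

*Proof.* Write $g_\vartheta$ and $E_\vartheta$ for the objects attached to a first-layer neuron with weights $\vartheta$. The atoms have distinct degrees, so by (H1) the vectors $(g_\vartheta(\xi_i))_i$ span $\mathbb R^N$.

Suppose that $(E_\vartheta/E_0)(\zeta)=(E_\vartheta/E_0)(\zeta')$ for all $\vartheta$. Then $\zeta^{n_i}/E_0(\zeta)=\zeta'^{\,n_i}/E_0(\zeta')$ for all $i$. Since $n_1=0$ and the $n_i$ generate $\mathbb Z^d$, we get $\zeta=\zeta'$.

Pairs $\zeta\ne\zeta'$ form a real manifold of dimension $4d<d_1$. Lemma 5 thus gives injectivity for almost all weights. The injectivity of $F$ follows because $E_0(\zeta(x))>0$ for real $x$. The last claim is (H4). ∎

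From now on, fix weights for which Lemma 7 holds, $F$ embeds $\mathcal X$, and the GCN is expansive and locally faithful at $\Gamma_0$. By Theorem 2, almost all weights qualify.

### E.2 The image of the network is rigid

**Lemma 8.** *Let $\Gamma'\in\overline{\mathcal M}$ and $F'=F_{\Gamma'}$. If $F(\mathcal X)\subset F'(\mathcal X)$, then $F'=F\circ R$ for a rigid motion $R$.*

*Proof.* **A local change of variables.** Choose an open ball $O\subset\mathcal X$ and a linear map $\pi$ onto $\mathbb R^d$ such that $\pi F|_O$ is an analytic diffeomorphism onto an open set. The map $\chi=(\pi F|_O)^{-1}\circ\pi F'$ is analytic on its open domain. By hypothesis, it sends the set $S=\{F'=F\circ\chi\}$ onto $O$.

Critical values are negligible by Sard's theorem, and smooth maps of $\mathbb R^d$ preserve null sets. So $S\cap\{\det D\chi\ne0\}$ has positive measure. By analyticity there is a ball $O'$ on which
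$$F'=F\circ\chi,\qquad\det D\chi\ne0.$$

**A field of functions.** Let $\mathcal K$ be the field of quotients of entire functions of exponential type on $\mathbb C^d$, restricted to $O'$. It contains the polynomials and is closed under differentiation. It also contains each $e^{|y|^2/2}F'_j(y)$, which is the Laplace transform of a compactly supported signed measure. We claim that, for an analytic function $\varphi$ on $O'$,
$$\varphi\in\mathcal K\ \text{ and }\ e^\varphi\in\mathcal K\quad\Longrightarrow\quad\varphi\text{ is affine}.\tag{16}$$

To see this, take a point of $O'$ where neither denominator vanishes. Take any real line through it, and complexify the line. On it, $\varphi$ and $e^\varphi$ extend meromorphically to $\mathbb C$. A pole of $\varphi$ would be an essential singularity of $e^\varphi$, so $\varphi$ is entire. By (H5), $\varphi$ is affine on the line. The Hessian of $\varphi$ thus vanishes on a dense subset of $O'$, which proves (16).

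**The change of variables is a rigid motion.** By (15),
$$(E_j/E_0)(\zeta\circ\chi)=F_j'/F_0'\in\mathcal K.$$
The image of $\zeta\circ\chi$ is open in $(0,\infty)^d$, so no non-zero rational function vanishes identically on it. We may therefore substitute into the rational functions of Lemma 7, and obtain $e^{\omega_k\cdot\chi}\in\mathcal K$ for all $k$. Now let
$$\psi(y)=\tfrac12\big(|y|^2-|\chi(y)|^2\big)+a_1\cdot\chi(y).$$
By (15), $e^{|y|^2/2}F_0'=e^\psi E_0(\zeta\circ\chi)$. Hence $e^\psi\in\mathcal K$.

Taking logarithmic derivatives shows that the entries of $D\chi$ and $\nabla\psi$ belong to $\mathcal K$. But
$$\nabla\psi=y-D\chi^\top(\chi-a_1),$$
and $D\chi$ is invertible. So the coordinates of $\chi$ belong to $\mathcal K$, and then so does $\psi$.

By (16), all the functions $\omega_k\cdot\chi$ and $\psi$ are affine. Thus $\chi$ is affine, and $|y|^2-|\chi(y)|^2$ has no quadratic part. In other words $\chi$ is a rigid motion $R$. The identity $F'=F\circ R$ extends from $O'$ to $\mathbb R^d$ by analyticity. ∎

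### E.3 End of the proof

The output distribution of $\Gamma_0$ reveals only $N$ points of $F(\mathcal X)$. To reveal the rest, take a model $\nu$ whose positions have support $\mathcal X$, and set $\Gamma_t=(1-t)\Gamma_0+t\nu$. We show that the GCN is faithful at $\Gamma_t$ for all small $t>0$.

Suppose that this fails along a sequence $t\to0$. For each such $t$, there are models $\Gamma_{t,k}\to\Gamma_t$ and $\Gamma'_{t,k}\in\mathcal M$, and couplings of them, such that $\Delta>0$ and
$$\Delta_\Phi/\Delta\longrightarrow0\qquad(k\to\infty).\tag{17}$$
Pass to a subsequence with $\Gamma'_{t,k}\to\Gamma'_t\in\overline{\mathcal M}$. Since $\Delta$ is bounded, Lemma 1 shows that the states of $\Gamma_t$ and $\Gamma_t'$ have the same distribution. Comparing supports gives $F_{\Gamma_t}(\mathcal X)\subset F_{\Gamma'_t}(\mathcal X)$.

Now let $t\to0$ along a subsequence with $\Gamma_t'\to\Gamma'$. By uniform convergence, the states of $\Gamma_0$ and $\Gamma'$ have the same distribution, and $F(\mathcal X)\subset F_{\Gamma'}(\mathcal X)$. Lemma 8 gives $F_{\Gamma'}=F\circ R$.

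As $F$ is injective on $\mathbb R^d$, we have $R^{-1}\mathcal X\subset\mathcal X$. An isometry of a compact set into itself is onto, so $R$ preserves $\mathcal X$, and hence $\mathcal M$. Couple $\Gamma_0$ and $\Gamma'$ so that their states agree. Then $z=z'$ and $F(x)=F(Rx')$ almost surely, which means that $R_\sharp\Gamma'=\Gamma_0$.

For some small $t$ and all large $k$, both $\Gamma_{t,k}$ and $R_\sharp\Gamma'_{t,k}$ therefore lie in the neighborhood of $\Gamma_0$ given by local faithfulness. Applying $R$ changes neither $\Delta$ nor $\Delta_\Phi$, so this contradicts (17). ∎

## F Dichotomy: proof of Theorem 3

**Asymmetric models.** Suppose that $\Phi_\Gamma$ is injective on a Borel set of full measure. By the Lusin–Souslin theorem, the functions $\varphi_j$ of Lemma 4 agree almost everywhere with bounded measurable functions of $\Phi_\Gamma$. By (H1), they are approximated in $L^2(\Gamma)$ by linear combinations of the neurons of one additional layer. Add one more layer, so that these become hidden features, and make the network expansive by Lemma 1. It is faithful by Lemma 4.

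**Other models.** Fix a GCN. By Lemma 1, its state $\Psi_\Gamma$ is not injective on any Borel set of full measure. Let $\xi,\tilde\xi$ have law $\Gamma$, share the same state, and be conditionally independent given that state. Then $z=\tilde z$, and $x\ne\tilde x$ with positive probability. Choose two balls $S,\tilde S$ at positive distance such that the event $\{x\in S,\tilde x\in\tilde S\}$ has positive probability. Let $\pi$ be the law of the pair restricted to this event.

*Many perturbations.* Cut $\mathbb R^d$ into cubes of small side $r$. For a small constant $c$, the cubes with $\pi(x\in\cdot)<cr^d$ carry at most half the mass of $\pi$. Since $P$ is diffuse, there are at least $cr^{-a}$ other cubes. Keeping one parity class of the grid, we obtain $N\ge cr^{-a}$ cubes $I_i$, at mutual distance at least $r$, with $\pi(x\in I_i)\ge cr^d$. For $s\in[-r,r]^N$, define
$$\Gamma_s=\Gamma+\sum_{i=1}^Ns_i\int\mathbf 1\{x\in I_i\}\,(\delta_{\tilde\xi}-\delta_\xi)\,d\pi.$$
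As measures, $|\Gamma_s-\Gamma|\le2r\Gamma$. So $\Gamma_s\in\mathcal M$ for small $r$, and $\Gamma_s\to\Gamma$ as $r\to0$. Moreover $(\Phi_\Gamma)_\sharp\Gamma_s=Q_\Gamma$. Testing against the $1$-Lipschitz functions $(r-\operatorname{dist}(x,I_i))_+$ gives
$$\mathcal W_2(\Gamma_s,\Gamma_{s'})\ge cr^{d+1}|s-s'|_\infty.\tag{18}$$

*Small output distance.* Let $g$ range over the constant $1$ and the coordinates of $f^{(\ell)}/\sqrt{\deg_\Gamma}$ for $\ell<M$. Impose
$$\int x^\alpha g\,d(\Gamma_s-\Gamma)=0\qquad\text{for }|\alpha|\le k=\lfloor cN^{1/d}\rfloor.$$
For small $c$ and $r$, these are at most $N/2$ linear conditions on $s$. Under them, (H6) gives $\|T_{\Gamma_s}g-T_\Gamma g\|_\infty=O(k^{-q})$ for every $q$. If $g_s$ is the version of $g$ for $\Gamma_s$, then
$$T_{\Gamma_s}g_s-T_\Gamma g=T_{\Gamma_s}(g_s-g)+(T_{\Gamma_s}-T_\Gamma)g.$$
By induction on the layers, and since $k\ge cr^{-a/d}$,
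$$\mathcal W_2(Q_\Gamma,Q_{\Gamma_s})\le\|\Phi_{\Gamma_s}-\Phi_\Gamma\|_\infty=O(r^q)\quad\text{for every }q.\tag{19}$$

*Large model distance.* By a volume argument in the subspace of admissible $s$, there are at least $2^{N/2}$ admissible points at mutual sup-distance at least $r/2$. By (18), their models are $\delta$-separated, with $\delta=cr^{d+2}$.

Suppose that all of them satisfy $\mathcal D(\Gamma,\Gamma_s)\le\delta/4$. Then a fixed bounded set of rigid motions contains $2^{N/2}$ elements whose images of $\Gamma$ are $\delta/2$-separated. But it contains at most $(C/\delta)^{d(d+1)/2}$ such elements, which is fewer for small $r$. So some admissible $s$ has $\mathcal D(\Gamma,\Gamma_s)\ge cr^{d+2}$. Letting $r\to0$ and using (19) proves the theorem. ∎

## G Finite graphs: proof of Theorem 4

**Concentration.** Let $k=n\alpha_n$, and let $\hat\Gamma\in\mathcal M$ be the empirical distribution of $\Xi$. Write $\Phi[\Xi]=(\Phi_{\hat\Gamma}(\xi_i))_i$. We first show that
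$$\mathbb E\|\Phi(G)-\Phi[\Xi]\|_n^2\le C/k.\tag{20}$$
Regard $T=T_{\hat\Gamma}$ and $\mathcal L=\mathcal L_{\hat\Gamma}$ as matrices. For a deterministic vector $g$, each entry of $Ag/k-Tg$ has variance at most $\|g\|_\infty^2/k$, and mean at most $\|g\|_\infty/n$ in absolute value. Hence
$$\mathbb E\|Ag/k-Tg\|_n^2\le2\|g\|_\infty^2/k.\tag{21}$$

Let $u=A1_n/k$ and $\bar u=T1_n$. For a bounded deterministic vector $h$, let $g=h/\sqrt{\bar u}$. With entrywise products,
$$Lh-\mathcal Lh=L\big((\sqrt{\bar u}-\sqrt u)g\big)+(u^{-1/2}-\bar u^{-1/2})\,Ag/k+\bar u^{-1/2}(Ag/k-Tg).$$
We have $\|L\|\le1$ and $|Ag/k|\le\|g\|_\infty u$. Both $|\sqrt u-\sqrt{\bar u}|$ and $u|u^{-1/2}-\bar u^{-1/2}|$ are at most $|u-\bar u|/\sqrt{c_{\min}}$. So (21) gives $\mathbb E\|Lh-\mathcal Lh\|_n^2\le C\|h\|_\infty^2/k$.

Apply this to the layers of the continuous network. The input error is controlled by (21), and each discrete layer is Lipschitz for $\|\cdot\|_n$, uniformly in $A$. Induction gives (20).

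**Upper and lower bounds.** Couple the two empirical distributions through $\sigma$. Faithfulness and Proposition 1 give
$$c\,\Delta(\Xi,\sigma\Xi')\le\|\Phi[\Xi]-\sigma\Phi[\Xi']\|_n\le C\,\Delta(\Xi,\sigma\Xi').$$
The first part follows from (20) and Markov's inequality, applied to each graph.

For the second part, let $\hat\Xi$ minimize $\|\Phi(G)-\Phi[\,\cdot\,]\|_n$ up to $k^{-1/2}$, among tuples whose empirical distribution lies in $\mathcal M$. It can be chosen measurably from a countable dense set. Then
$$c\,\Delta(\Xi,\hat\Xi)\le\|\Phi[\Xi]-\Phi[\hat\Xi]\|_n\le2\|\Phi(G)-\Phi[\Xi]\|_n+k^{-1/2},$$
and (20) concludes.

**Optimality.** By the triangle inequality,
$$n^{-2}\sum_{i,j}\big(|\hat x_i-\hat x_j|-|x_i-x_j|\big)^2\le4\Delta(\Xi,\hat\Xi)^2.$$
It is thus enough to bound from below the risk of estimating one distance $|x_i-x_j|$, with $i\ne j$. Inside the given ball, choose small balls $S,S'$ and a unit vector $e$ such that $|x+te-x'|\ge|x-x'|+t/2$ for $x\in S$, $x'\in S'$ and small $t>0$.

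The functions $\sqrt W$ and $\sqrt{1-W}$ are locally Lipschitz, as square roots of non-negative smooth functions. Since $1-\alpha_nW\ge\alpha_n(1-W)$, both $\sqrt{\alpha_nW}$ and $\sqrt{1-\alpha_nW}$ are $C\sqrt{\alpha_n}$-Lipschitz. With the other positions fixed, moving $x_i$ to $x_i+te$ therefore changes the law of the graph by at most $Ckt^2$ in squared Hellinger distance.

For $t=ck^{-1/2}$, the total variation distance is at most $1/2$. By Le Cam's two-point inequality, the two quadratic risks add up to at least $ct^2$. Integrating over $x_i\in S$, $x_j\in S'$ and the other positions proves the claim. ∎

## H Third-party results

**(H1) Universal approximation** [22]. The functions $u\mapsto\tanh(\beta\cdot u+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^m$. They therefore span a dense subspace of $L^2(\mu)$ for every finite measure $\mu$ on $K$.

**(H2) Small sets do not disconnect.** A closed subset of $\mathbb R^N$ with zero $(N-1)$-dimensional Hausdorff measure has a connected complement.

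**(H3) Analytic Fredholm theorem.** Let $S_\theta$ be a real-analytic family of operators on a Hilbert space, indexed by a connected open subset of $\mathbb R^N$. Suppose that each is an invertible operator plus a compact one. If one of them is injective, then almost all are. Indeed, non-injectivity is locally the vanishing of the analytic determinant of a finite-dimensional Schur complement.

**(H4) Injective rational maps** [23, Lecture 7]. A generically injective rational map from an irreducible complex variety is birational onto the closure of its image.

**(H5) Entire functions** [24]. An entire function on $\mathbb C$ that is a quotient of two entire functions of exponential type has order at most one. If it has no zero, Hadamard's theorem shows that it is the exponential of an affine function.

**(H6) Jackson's theorem.** For every integer $q\ge1$, a $C^q$ function $\varphi$ on a fixed cube is within $C_q\|\varphi\|_{C^q}k^{-q}$, in the uniform norm, of a polynomial of degree at most $k$.
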